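# One Sweep Is Enough: Global Convergence of Rotosolve on Randomly Initialized Local Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Rotosolve either stop at stationary points or assume a Polyak-Łojasiewicz (PL) inequality. We prove that on a deep enough circuit it reaches the ground energy, and that it visits each parameter only once to do so. Consider an $n$-qubit chain of nearest-neighbor Pauli rotations with uniformly random initial angles, and any normalized Hamiltonian with polynomially many Pauli terms. If the circuit has order $n^3 2^n/\varepsilon$ gates, then $O(n2^n/\varepsilon)$ finite-shot Rotosolve updates, at equally spaced gates, bring the expected energy within $\varepsilon$ of the ground energy. No step-size, spectral gap, warm start, or Haar-random block is needed. A second theorem covers every Hamiltonian and consecutive gates, for damped Rotosolve and for cyclic coordinate descent. At constant accuracy, the numbers of gates, updates, and shots are all worst-case optimal up to factors polynomial in $n$. The proofs rest on one observation: a sweep from the output of a deep random circuit toward its input behaves like a line search along fresh random directions.

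## I. Introduction

Variational quantum algorithms minimize the energy of a parametrized circuit. With all angles but one held fixed, this energy is a sinusoid. Rotosolve [1]–[4] estimates the sinusoid from three circuit evaluations and jumps to its minimum. The method has no step-size, and it is usually run in sweeps over the parameters.

Pramanik and Chandra [5] asked whether it converges. They give rates to stationary points when coordinates are sampled at random. They also give rates to near-optimal points under a local PL assumption, which Ding et al. [6] had used for Randomized Coordinate Descent (RCD). This leaves open the question that motivates the algorithm: from a random start, does it find the ground state?

Some condition on the circuit is unavoidable. Underparametrized circuits have many poor local minima [7], whereas numerical experiments show that training succeeds beyond a critical depth [7]–[9]. The closest rigorous result is that of You, Chakrabarti, and Wu [10]. They prove that gradient flow converges when the parameter count is polynomial in the dimension $N=2^n$ and the inverse spectral gap. Their ansatz separates consecutive trainable gates by frozen Haar-random unitaries. For a universal gate set, each of these takes on the order of $N^2$ local gates. Wiedmann et al. [11] obtain convergence under a local surjectivity hypothesis on the circuit.

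A different line of work abandons the fixed ansatz and appends rotations with random generators. Magann, Economou, and Arenz [12] bound the expected decrease per step, Malvetti et al. [13] prove almost sure convergence, and McMahon, Pervez, and Arenz [14] compare the process with imaginary-time evolution. We show that one sweep over an ordinary, fixed, local circuit carries out a process of this kind. We then bound its convergence time, including the time spent passing excited eigenstates.

Section II lists the results, Section III fixes the setting, and Section IV describes the algorithms. Section V contains the convergence proofs and the lower bounds, and Section VI concludes.

## II. Main Contributions

1. We show that a sweep over a deep random circuit is statistically close to a process in which the *trained* gates are independent of each other and of a Haar-random starting state [Lemmas 4 and 5]. Only constant-order mixing of short pieces of the circuit is required, and a nearest-neighbor ansatz provides it [Lemma 1].
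2. We prove global convergence without a PL assumption or a spectral gap.
   - Unmodified Rotosolve, applied to equally spaced gates, reaches expected error $\varepsilon$ in $O(Nn/\varepsilon)$ updates [Theorem 1]. The same accuracy is reached by one complete sweep in a fixed order [Corollary 1].
   - Damped Rotosolve and cyclic coordinate descent reach expected error $\varepsilon$ in one sweep over consecutive gates, for every Hamiltonian [Theorem 2].
3. For constant $\varepsilon$, these results use $N\,\mathrm{poly}(n)$ local gates and $N^2\,\mathrm{poly}(n)$ shots. We show that neither exponent of $N$ can be lowered in the worst case [Theorem 3].

The coupling in Lemma 5 is in the spirit of Oliveira's coupling for Kac's walk [15]. Tracking the overlap with an extremal eigenvector is familiar from analyses of Oja's algorithm [16]. The second-moment computation in Lemma 3 is essentially that of [12].

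## III. Problem-Setting and Assumptions

We number the gates **from the output**, so that gate $d$ acts first:
$$
\psi(\theta)=G_1G_2\cdots G_d\,\iota,\qquad G_j=V_j\,e^{-i\theta_j\sigma_j/2}.\tag{1}
$$
Here $\iota$ is any input state and each $\sigma_j$ is a non-identity Pauli string. The untrained unitaries $V_j$ are deterministic, or are drawn once, independently. The initial angles are independent and uniform modulo $4\pi$. Up to a global sign, this is the usual uniform initialization modulo $2\pi$.

**Problem.** Minimize $f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle$.

Let $E_*$ be the least eigenvalue of $H$, and let $\omega$ be any corresponding unit eigenvector.

**Definition 1 ($\varepsilon$-suboptimality).** A random output $\theta$ is $\varepsilon$-suboptimal if $\mathbb E f(\theta)-E_*\le\varepsilon$. The expectation includes the initialization and the shots.

Throughout, $\alpha>0$ is a sufficiently small absolute constant, $k=\lceil100/\alpha\rceil$, and $n$ exceeds an absolute constant. We take $N^{-\alpha}\le\varepsilon\le1$, which includes every inverse-polynomial accuracy for large $n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $(y,y')=\mathrm{Re}\langle y|y'\rangle$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

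**Assumption 1 (Shots).** A shot applies a fixed measurement to a fresh copy of $\psi(\theta)$. Its outcome lies in $[-1,1]$, and its mean on any state $\phi$ is $\langle\phi|H|\phi\rangle$. Moreover, $\mathrm{Tr}H=0$.

Thus $\|H\|\le1$. The trace condition costs only a shift and a rescaling by at most two. Put
$$v=\mathrm{Tr}(H^2)/N.$$
For example, let $H$ be a combination of $m$ non-identity Pauli strings whose coefficients have absolute sum one. A shot can measure a randomly sampled term, and $v\ge1/m$.

**Assumption 2 (Mixing length).** There is an $\ell\le N$ with the following property. Let $B$ be the product of any $\ell$ consecutive gates at initialization. For $t\le k$, every monomial of degree $t$ in the entries of $B$ and degree $t$ in their conjugates has expectation within $N^{-5k}$ of its Haar value.

Haar-random $V_j$ give $\ell=1$. Our main example is the **chain ansatz**. It repeats a layer containing, in any fixed order, one rotation generated by each of $\mathsf X_i$, $\mathsf Z_i$, and $\mathsf Z_i\mathsf Z_{i+1}$. Every rotation has its own angle, and $V_j=I$. The circuit can be compiled into single-qubit rotations and nearest-neighbor CNOTs.

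**Lemma 1.** *The chain ansatz satisfies Assumption 2 with $\ell=O(n^2)$.*

*Proof.* Fix $t\le k$ and use the representation $U^{\otimes t}\otimes\bar U^{\otimes t}$. Averaging over one rotation, over all unitaries on qubits $i,i+1$, and over $U(N)$ gives orthogonal projectors $\Pi_\sigma$, $\Pi_i$, and $\Pi$, respectively. Brandão, Harrow, and Horodecki [17] prove that
$$\textstyle\sum_i(I-\Pi_i)\succeq c_t(I-\Pi),$$
with $c_t>0$ independent of $n$.

The five generators supported on qubits $i,i+1$ generate $\mathfrak{su}(4)$. The sum of their projectors $I-\Pi_\sigma$ therefore dominates $c_t'(I-\Pi_i)$. Hence $\sum_\sigma(I-\Pi_\sigma)\succeq c(I-\Pi)$, where the sum is over one layer.

Each $\Pi_\sigma$ commutes with all but at most three of the others. The detectability lemma [18] then bounds their product, in any order, by $(1+c/9)^{-1/2}$ on the kernel of $\Pi$. After $O(n)$ layers, the moment operator is within $N^{-5k}$ of $\Pi$ in norm. Its entries are the required expectations. ∎

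## IV. Overview of Rotosolve

Let $\phi$ be the current output state. Adding $x$ to $\theta_j$ replaces $\phi$ by
$$
e^{xX_j/2}\phi=\cos(x/2)\,\phi+\sin(x/2)\,u,\qquad u=X_j\phi,\tag{2}
$$
where $X_j=-iW_j\sigma_jW_j^\dagger$ and $W_j=G_1\cdots G_j$ uses the current angles. Note that $X_j$ does not depend on $\theta_j$.

To a state $\phi$ we associate
$$
E=\langle\phi|H|\phi\rangle,\quad \gamma=E-E_*,\quad r=(H-E)\phi,\quad \rho=\|r\|^2,\quad a=\langle\omega|\phi\rangle .
$$
Then $\langle\phi|r\rangle=0$ and $\langle\omega|r\rangle=-\gamma a$. Set
$$g=(u,H\phi)=(u,r),\qquad w=\langle u|H|u\rangle,\qquad h=(w-E)/2.$$
The energy after the move is
$$
E+g\sin x+h(1-\cos x).\tag{3}
$$
Thus $g$ and $h$ are the first and second partial derivatives, whose role in Rotosolve is emphasized in [5].

**Algorithm 1 (One sweep).** The inputs are a list of distinct indices, a shot count $s$, and one of the rules below. Initialize $\theta$ uniformly. For each $j$ in the list:

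1. Estimate $f$ at $\theta$ and at $\theta\pm\frac\pi2\mathbf e_j$, using $s$ shots each. Call the estimates $\hat f_0$ and $\hat f_\pm$.
2. Put $\hat g=(\hat f_+-\hat f_-)/2$ and $\hat h=(\hat f_++\hat f_-)/2-\hat f_0$.
3. Add to $\theta_j$ the increment
   - **(R)** $x=-\operatorname{arctan2}(\hat g,\hat h)$, for Rotosolve;
   - **(D)** $x=-\operatorname{arctan2}(\hat g,\hat h+1/\eta)$, for damped Rotosolve;
   - **(G)** $x=-\eta\hat g$, for coordinate descent.

Given the circuit being measured, the error $\xi=(\xi_g,\xi_h)=(\hat g-g,\hat h-h)$ is centered. It satisfies $\mathbb E\xi_g^2\le1/(2s)$, and $\|\xi\|_q=O(s^{-1/2})$ for fixed $q$.

**Lemma 2 (Cost of shot noise).** *Let $A=\sqrt{g^2+h^2}$, and let $E^\circ$ be the minimum of (3). Then*
$$(E-E^\circ)(w-E^\circ)=g^2,\qquad |E^\circ|\le|w|+2A.$$
*The true energy $E'$ after rule (R) satisfies*
$$0\le E'-E^\circ\le\min\{2|\xi|,\ 2|\xi|^2/A\}.$$

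*Proof.* The number $E^\circ$ is the lower eigenvalue of $\begin{pmatrix}E&g\\g&w\end{pmatrix}$, and the two eigenvalues differ by $2A$. This gives the first two claims. The last is trivial if $A=0$. Otherwise, let $\delta$ be the distance between the unit vectors along the planar vectors $[h,g]$ and $[\hat h,\hat g]$. Then $E'-E^\circ=A\delta^2/2$ and $\delta\le\min\{2,2|\xi|/A\}$. ∎

## V. Discussion on Convergence

### A. Reduction to Random Directions

**Key Observation.** By (2), the measurements at gate $j$ depend only on the current output state and on $X_j$. If the output state carries no information about $\theta_j$, then the increment is independent of $\theta_j$. The trained angle is then uniform again.

We first record the moment estimates that will be used.

**Lemma 3 (Moments).** *Let $B$ be as in Assumption 2, or its adjoint, possibly multiplied on either side by fixed unitaries. Let $\sigma,\sigma'$ be fixed traceless Hermitian unitaries, and put*
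$$X=-iB\sigma B^\dagger,\quad X'=-iB\sigma'B^\dagger,\quad \Gamma=\frac{\mathrm{Tr}(\sigma\sigma')}N,\quad \nu=\frac{N}{2(N^2-1)}.$$
*Fix unit vectors $y,\phi$ and a traceless Hermitian $K$ with $\|K\|\le1$.*

*(a) For $q\le k/4$, each of $\langle y|X\phi\rangle$, $\ \langle y|XX'\phi\rangle+\Gamma\langle y|\phi\rangle$, and $\langle X\phi|K|X'\phi\rangle$ has $L^q$ norm $O(N^{-1/2})$.*

*(b) If $\langle y|\phi\rangle=0$, then $\mathbb E[(y,X\phi)\,X'\phi]=\Gamma\nu y+O(N^{-k})$.*

*(c) If $(y,\phi)=0$, then $\mathbb E(y,X\phi)^2\ge1/(4N)$.*

*Proof.* A product of such matrix elements, of degree at most $k$ in $B$, expands into $O(N^{4k})$ monomials with bounded coefficients. Its expectation is therefore within $O(N^{-k})$ of the Haar value. It suffices to treat Haar $B$, for which
$$\mathbb E[B\sigma B^\dagger\otimes B\sigma'B^\dagger]=\Gamma\,\frac{N\,\mathrm{SWAP}-I}{N^2-1}.$$

The variables in (a) have mean $O(N^{-2})$ and are $O(1)$-Lipschitz in the Hilbert–Schmidt metric. Such functions on $U(N)$ are subgaussian at scale $N^{-1/2}$ [19], which proves (a).

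The same identity shows that $\mathbb E[(y,X\phi)(y',X'\phi)]$ equals
$$
\Gamma\nu\Big[(y,y')-\mathrm{Re}\big(\langle y|\phi\rangle\langle y'|\phi\rangle\big)-\tfrac2N\,\mathrm{Im}\langle y|\phi\rangle\,\mathrm{Im}\langle y'|\phi\rangle\Big].
$$
This gives (b) and (c). ∎

Suppose that the list in Algorithm 1 is increasing and ends at $J$. The **ideal sweep** replaces the state $\chi=G_{J+1}\cdots G_d\,\iota$ by an independent Haar-random unit vector. Let $\phi_j$ be the output state after index $j$ has been passed, and set $x_j=0$ at skipped indices.

**Lemma 4 (Decoupling).** *The ideal sweep has the same law as the following process.*

1. *Draw a Haar-random $\phi_0$.*
2. *Independently, draw all the trained gates $G_1',\dots,G_J'$ from the initialization distribution. Form $X_1,\dots,X_J$ from these gates.*
3. *For $j=1,\dots,J$, draw the shots using (2), compute $x_j$, and put $\phi_j=e^{x_jX_j/2}\phi_{j-1}$.*

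*Proof.* By Haar invariance, the initial output $\phi_0=G_1\cdots G_J\chi$ is Haar-random and independent of $(V_j,\theta_j)_{j\le J}$. Let $\mathcal F_j$ be generated by $\phi_0$ and by the $V_i$, the trained angles, and the shots at indices $i\le j$.

Assume inductively that $(V_i,\theta_i)_{i\ge j}$ is independent of $\mathcal F_{j-1}$. The law of the shots at index $j$ depends only on $\phi_{j-1}$ and $X_j$. These are determined by $\mathcal F_{j-1}$ and $V_j$. Given all this information and the shots, $\theta_j$ and the later gates retain their product law. Hence $\theta_j+x_j$ is uniform and independent of that information and of the later gates. This continues the induction.

The joint law is thus the product of the law of $\phi_0$, the laws of the trained gates, and the successive shot kernels. This is the law described in the statement. ∎

We keep the filtration $\mathcal F_j$. Trained gates after $j$ are independent of $\mathcal F_j$. Also, the shot error at $j$ is centered given $\mathcal F_{j-1}$ and *all* the trained gates.

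**Lemma 5 (The untouched gates suffice).** *Suppose that $d-J\ge C\ell Nn$ and that the sweep uses fewer than $N^{20}$ shots. Then the expected final energies of the actual and ideal sweeps differ by at most $1/N$.*

*Proof.* We couple $\chi$ to a Haar vector $\chi'$. Start the two states at $\iota$ and at an independent Haar vector. Apply gates $d,d-1,\dots,J+1$ in groups of $\ell+1$. In each group, apply the first $\ell$ gates, with product $B$, to both states. At the last gate $j$, use the angle $\theta_j$ for $\chi$ and $\theta_j+x$ for $\chi'$. Leftover gates are applied to both states.

If $\mu=(\chi,\chi')$ before a group, its value afterwards is
$$\mu\cos(x/2)+b\sin(x/2),\qquad b=(\chi-\mu\chi',\,-iB^\dagger\sigma_jB\chi').$$
Choose $x$ to make this equal to $\sqrt{\mu^2+b^2}$. By Lemma 3(c), $\mathbb E b^2\ge(1-\mu^2)/(4N)$. After $m$ groups,
$$\mathbb E\big(1-|\langle\chi|\chi'\rangle|^2\big)\le \mathbb E(1-\mu^2)\le e^{-m/(4N)}.$$
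Each shift $x$ is chosen without looking at $\theta_j$. The second circuit therefore has the initialization law and is independent of its Haar input. So $\chi'$ is Haar-random.

The expected final energy is the mean of one additional shot. Given the initial gates $G_1,\dots,G_J$, the sweep and this shot form a measurement on at most $N^{20}$ copies of $\chi$. The trace distance between that many copies of $\chi$ and of $\chi'$ is at most $N^{10}(1-|\langle\chi|\chi'\rangle|^2)^{1/2}$. The two means thus differ by at most $2N^{10}e^{-m/(8N)}\le1/N$. ∎

We also need a standard net estimate.

**Lemma 6.** *Let $F$ be a random function on $[0,4\pi]^T$ that is $1$-Lipschitz in each coordinate. Suppose that each $F(x)$ is distributed as $\langle\phi|K|\phi\rangle$, where $\phi$ is Haar-random and $K$ is Hermitian with $\|K\|\le1$. For $0<\delta\le1$,*
$$\Pr\big[\sup|F-\mathrm{Tr}K/N|>\delta\big]\le2(CT/\delta)^Te^{-cN\delta^2}.$$

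*Proof.* At one point, a deviation of $\delta/2$ has probability at most $2e^{-cN\delta^2}$ by Lévy's lemma [19]. Take a union bound over a grid of spacing $\delta/(2T)$. ∎

### B. Iteration Complexity of Rotosolve

In this subsection we apply rule (R) at the indices $\ell,2\ell,\dots,T\ell$. A subscript $t$ counts updates. We assume
$$
v\ge N^{-\alpha},\qquad \frac{CNn^2}{\varepsilon^3v^4}\le s\le N^{10}.\tag{4}
$$
The exponent $10$ is only a convenience. Put $e_0=c_0v^2\sqrt{\varepsilon/n}$ for a small constant $c_0$, so that $e_0\ge N^{-3\alpha}$.

In the ideal sweep, Lemma 3 applies to each update conditionally on the preceding ones. The first updates can make large jumps, because the sinusoids are nearly flat. We begin by showing that this phase ends.

**Lemma 7 (Leaving the plateau).** *In the ideal sweep with $T\ge N$, let $\tau$ be the first $t$ with $E_t\le-2e_0$. Then $\Pr[\tau>N]\le\varepsilon/20$.*

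*Proof.* Let $T_1=\lfloor cv^2N/n\rfloor$. By Lemma 4, $\phi_0$ is Haar-random given the directions. Apply Lemma 6 to $H$ and to $H^2$, as functions of the first $T_1$ increments, with $\delta=v/2$. Outside an event of probability $4e^{-cNv^2}$, we obtain $\rho_t\ge v/4$ for all $t\le T_1$.

Consider an update with $\rho\ge v/4$, and let $\Phi(E)=-E|E|$. Put $Y=(E-E^\circ)(|E|+|E^\circ|)$. Then $\Phi(E^\circ)-\Phi(E)\ge Y/2$. Lemma 2 gives
$$g^2\le|w|\sqrt Y+Y.$$
Lemma 3 gives $\mathbb Eg^2\ge v/(16N)$ and $\mathbb Ew^2\le C/N$. By Cauchy–Schwarz, $\mathbb EY\ge cv^2/N$.

The loss caused by noise is bounded through Lemma 2:
$$\Phi(E^\circ)-\Phi(E')\le(E'-E^\circ)\big(2|E^\circ|+E'-E^\circ\big)\le4|w||\xi|+12|\xi|^2 .$$
Its mean is $O((sN)^{-1/2})$. By (4), the net drift of $\Phi$ is at least $cv^2/N$.

Let $\tau'$ be the minimum of $\tau$, $T_1$, and the first time that $\rho_t<v/4$. In any update, $E'\ge\min\{E,w\}-|g|$. Fourth moments give
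$$\mathbb E\max_{t\le T_1}(|w_t|+|g_t|)^2=O(N^{-1/2}).$$
Also $\mathbb EE_0^2=O(1/N)$. Optional stopping therefore yields $(cv^2/N)\,\mathbb E\tau'\le9e_0^2$. Consequently $\Pr[\tau'=T_1]\le Ce_0^2n/v^4$, which is at most $\varepsilon/40$ for small $c_0$. Adding the exceptional probability above proves the lemma. ∎

Energy decrease alone cannot prove global convergence, since it stalls at every eigenstate. We use instead the potential
$$
\Lambda=\log\big(|a|^2+N^{-5/4}\bar\rho\big)+\log\max\{-E,\,e_0/2\},\qquad \bar\rho=\rho+N/s .
$$
By (4), $|\Lambda|\le Cn$ at every state. When the overlap $a$ is appreciable, the mean update enlarges it. When it is tiny, the fluctuations of the update enlarge it.

Below, $O^*$ hides a factor $N^{C\alpha}$, where the constant in the exponent does not depend on $\alpha$.

**Lemma 8 (Rotosolve drift lemma).** *In the ideal sweep, conditionally on any history with $E\le-e_0$, the next update satisfies*
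$$\mathbb E[\Lambda'-\Lambda]\ge\frac\gamma N-\frac1{se_0^2}-O^*(N^{-9/8}),\tag{5}$$
$$\mathbb E(E'-E)_+\le\frac1{se_0}+O^*(N^{-3/2}).\tag{6}$$

*Proof.* Write
$$e=-E\in[e_0,1],\qquad \beta=N^{-5/4}\bar\rho,\qquad Z=|a|^2+\beta,\qquad \vartheta=\beta/Z.$$
Decompose $u=-im\phi+z$ with $m$ real and $\langle\phi|z\rangle=0$. Then $g=(z,r)$. Put $b=\langle\omega|z\rangle$ and $\hat w=w+2\xi_h$, so that $\hat h=(e+\hat w)/2$.

*Step 1: a typical event.* Let $\mathcal G$ be the event on which
$$|m|,|b|,|w|\le N^{\alpha-1/2},\qquad |g|,\ |\langle u|(H-E)r\rangle|\le\sqrt\rho\,N^{\alpha-1/2},\qquad|\xi|\le N^\alpha s^{-1/2}.$$
Lemma 3(a) and Markov's inequality give $\Pr[\mathcal G^c]=O(N^{-10})$. Since $\Lambda=O(n)$ and $|E|\le1$, the event $\mathcal G^c$ contributes negligibly to (5) and (6).

On $\mathcal G$ we have $\hat g=O^*(\sqrt{\bar\rho/N})$ and
$$x=-\frac{2\hat g}e\Big(1-\frac{\hat w}e+O^*(N^{-1})\Big).$$
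Substitution into (3) gives
$$E'-E=\frac{\xi_g^2-g^2}e+O^*(N^{-3/2}).\tag{7}$$
This proves (6).

*Step 2: expansion of the potential.* We continue on $\mathcal G$. The identity $\rho'=\|(H-E)\phi'\|^2-(E'-E)^2$ and (2) give
$$|\rho'-\rho|\le Cx^2+|x|\,|\langle u|(H-E)r\rangle|=O^*(\bar\rho/N).$$
The overlap changes by
$$D=a'-a=\zeta a+b\sin(x/2),\qquad \zeta=\cos(x/2)-1-im\sin(x/2).$$
Here $\zeta=O^*(1/N)$ and $\mathrm{Re}\,\zeta=-\hat g^2/(2e^2)+O^*(N^{-3/2})$. Also $|D|/\sqrt Z=O^*(N^{-3/8})$. It follows that the change in $\beta$ alters $\Lambda$ by $O^*(\vartheta/N)$. With $\beta$ held fixed, Taylor's formula gives
$$
\log\frac{|a+D|^2+\beta}Z=\frac{2\,\mathrm{Re}(\bar aD)}Z+\frac{\beta|D|^2-\mathrm{Re}(\bar a^2D^2)}{Z^2}+O^*(N^{-9/8}).
$$
Combining these estimates with (7), we obtain
$$
\begin{aligned}
\Lambda'-\Lambda={}&-\frac2{eZ}\,\mathrm{Re}\Big[\bar a\,\hat gb\Big(1-\frac{\hat w}e\Big)\Big]+\frac{\hat g^2\big(\beta|b|^2-\mathrm{Re}(\bar a^2b^2)\big)}{e^2Z^2}\\
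&+\frac{g^2-\xi_g^2-(1-\vartheta)\hat g^2}{e^2}+O^*\big(\vartheta/N+N^{-9/8}\big).
\end{aligned}\tag{8}
$$
The three explicit terms have $L^2$ norm $O^*(1)$. We may thus average them without the indicator of $\mathcal G$, at a cost of $O^*(N^{-5})$.

*Step 3: moments of the direction.* For Haar $B$, the law of $z$ is invariant under the unitary group of $\phi^\perp$. Moments with unequal degrees in $z$ and $\bar z$ vanish, and on $\phi^\perp\otimes\phi^\perp$,
$$\mathbb E(|z\rangle\langle z|)^{\otimes2}=\nu_4(I+\mathrm{SWAP}),\qquad\nu_4=\Theta(N^{-2}).$$
The compression of $H$ to $\phi^\perp$ has trace $-E$, and $\|w-\langle z|H|z\rangle\|_4=O(1/N)$. Together with Lemma 3(b), these facts give
$$\mathbb E[gb]=-\nu\gamma a,\qquad \mathbb E[gbw]=O(\sqrt\rho\,N^{-2}),\qquad \mathbb E[g^2b^2]=\tfrac12\nu_4\gamma^2a^2,$$
$$\mathbb E[g^2|b|^2]\ge\tfrac12\nu_4\rho(1-|a|^2),\qquad\mathbb E[b^2]=0,\qquad \mathbb E|b|^2=2\nu(1-|a|^2).$$
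As in Lemma 3, Assumption 2 changes each expectation by $O(N^{-k})$, with a factor $\sqrt\rho$ for each occurrence of $g$. These changes are negligible in (8).

*Step 4: moments of the shots.* Let $0\preceq M\preceq I$ be the operator whose expectation is the second moment of one shot. The shifted states are $(\phi\pm u)/\sqrt2$. By Lemma 3(a), the variance of one shot on either state is within $O(N^{-1/2})$, in $L^4$, of the number
$$\Sigma=\tfrac12\big(\langle\phi|M|\phi\rangle+\mathrm{Tr}M/N\big)-\tfrac14E^2\ \ge\ e^2/4 .$$
The inequality uses $\langle\phi|M|\phi\rangle\ge E^2$. Hence $\mathbb E[\xi_g^2\mid u]=\Sigma/(2s)$ and $\mathbb E[\xi_g\xi_h\mid u]=0$, each up to an error of $L^4$ norm $O(N^{-1/2}/s)$. Using $1/s\le\bar\rho/N$ and Step 3, we obtain $\mathbb E[\hat gb]=\mathbb E[gb]$ and
$$\mathbb E[\hat gb\hat w]=O(\sqrt{\bar\rho}\,N^{-2}),\qquad\mathbb E[\hat g^2b^2]=O\big(|a|^2N^{-2}+\bar\rho N^{-5/2}\big),$$
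$$\mathbb E[\hat g^2|b|^2]\ge ce^2(1-|a|^2)\bar\rho N^{-2}-O(\bar\rho N^{-5/2}).$$

*Step 5: averaging (8).* The first term has mean $2\nu\gamma(1-\vartheta)/e+O^*(N^{-11/8})$. The second has mean at least $c\vartheta^2N^{-3/4}-O^*(N^{-5/4})$, where we used $|a|^2\vartheta\le\beta$. The third has mean at least $-2\,\mathbb E\xi_g^2/e^2\ge-1/(se_0^2)$. Finally, $2\nu/e\ge1/N$, and completing the square gives
$$c\vartheta^2N^{-3/4}-O^*(\vartheta/N)\ge-O^*(N^{-5/4}).$$
This proves (5). ∎

**Theorem 1 (Global convergence of Rotosolve).** *Let Assumptions 1 and 2 and condition (4) hold. Put $T=\lceil C_1Nn/\varepsilon\rceil$ for a sufficiently large absolute constant $C_1$, and suppose that $d\ge2\ell T$. Then one Rotosolve update at each of the indices $\ell,2\ell,\dots,T\ell$, in this order, produces an $\varepsilon$-suboptimal point.*

*Proof.* By Lemma 5, it suffices to show that $\mathbb E\gamma_T\le\varepsilon/2$ in the ideal sweep. Let $\tau$ be as in Lemma 7, and let $\tau_2$ be the first later time at which $E_t>-e_0$. Lemma 8 applies at all times in
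$$I=\{t:\tau\le t<\min(\tau_2,T)\}.$$

Let $U=\sum_{t\in I}(E_{t+1}-E_t)_+$. By (6),
$$\mathbb EU\le \frac T{se_0}+O^*(N^{-1/2})\le\frac{\varepsilon e_0}{20}.$$
The last step holds when $\alpha$ is small and the constant in (4) is large relative to $C_1$. If $\tau_2\le T$, then $U\ge e_0$. This event therefore has probability at most $\varepsilon/20$.

Summing (5) over $I$ and using $|\Lambda|\le Cn$ gives
$$
\frac2T\,\mathbb E\sum_{t\in I}\gamma_t\le\frac{CNn}T+\frac{2N}{se_0^2}+O^*(N^{-1/8})\le\frac\varepsilon{10}.
$$
On the event $\{\tau\le N,\ \tau_2>T\}$ we have $|I|\ge T/2$, and $\gamma_T\le\gamma_t+U$ for every $t\in I$. The complementary event has probability at most $\varepsilon/10$, and $\gamma_T\le2$ always. Thus
$$\mathbb E\gamma_T\le\varepsilon/10+\varepsilon/20+\varepsilon/5<\varepsilon/2.\qquad∎$$

**Corollary 1 (A complete sweep).** *Let Assumption 1 hold with $v\ge N^{-\alpha}$. Take the chain ansatz with $d=\Theta(n^3N/\varepsilon)$ gates, for a sufficiently large implied constant, and let $s=\lceil Cd^2/\varepsilon^2\rceil$. Apply Rotosolve once to every parameter, visiting the multiples of $\ell$ first and in increasing order. The output is $2\varepsilon$-suboptimal.*

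*Proof.* Apply Lemma 1 and Theorem 1 to the first $T$ updates. By Lemma 2, each further update raises the expected energy by at most $2\,\mathbb E|\xi|=O(s^{-1/2})\le\varepsilon/d$. ∎

### C. Iteration Complexity of the Consecutive Sweep

We now visit $j=1,2,\dots,d$ with rule (D) or (G). No condition on $v$ is needed. The new difficulty is that neighboring directions are strongly correlated. Set
$$\eta=\frac{c_1\varepsilon^3}{\ell n^3},\qquad L=(n+2)\ell,$$
where $c_1$ is a small absolute constant. In particular, $\eta L\le1/4$.

**Lemma 9 (Drift with correlated directions).** *In the ideal sweep with $s\ge N$, put $D_j=a_j-a_{j-1}$. Then $\|D_j\|_4\le C\eta/N$ for all $j$. For $j\ge L$ and $t=j-L$,*
$$
\mathbb E[D_j\mid\mathcal F_t]=\tfrac12\eta\nu\gamma_ta_t+R_j,\qquad \mathbb E\frac{|R_j|}{|a_t|+N^{-1/2}}\le\frac{C\eta^2L}N .
$$

*Proof. Step 1: sizes.* Both rules satisfy $|x_j|\le2\eta|\hat g_j|\le2\eta$. In $g_j=(X_j\phi_{j-1},H\phi_{j-1})$, replace $\phi_{j-1}$ by $\phi_{\max(j-\ell,0)}$. This costs at most $\sum_{j-\ell<i<j}|x_i|$. The resulting variable has $L^8$ norm $O(N^{-1/2})$. For $j\ge\ell$ this follows from Lemma 3(a). For $j<\ell$ it follows from Lévy's lemma for $\phi_0$, since $\mathrm{Re}\,\mathrm{Tr}(X_j^\dagger H)=0$. Therefore
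$$\max_j\|x_j\|_8\le2\eta\big(CN^{-1/2}+\ell\max_j\|x_j\|_8\big),$$
and so $\|x_j\|_8\le C\eta N^{-1/2}$.

The same replacement bounds the $L^8$ norms of $\hat g_j$, of $b_j=\langle\omega|X_j\phi_{j-1}\rangle$, and, for $j\ge\ell$, of $w_j$ by $CN^{-1/2}$. The first claim now follows from
$$D_j=b_j\sin(x_j/2)+a_{j-1}\big(\cos(x_j/2)-1\big).\tag{9}$$

*Step 2: a linear recursion.* Fix $j\ge L$, write $\phi=\phi_t$, and let $S=\sum_{t<i\le j}|x_i|$. Then $\|S\|_8\le C\eta LN^{-1/2}$. For $t<i\le j$,
$$\phi_{i-1}=\phi+\tfrac12\sum_{t<l<i}x_lX_l\phi+O(S^2).\tag{10}$$
With $g_i^\circ=(X_i\phi,H\phi)$, it follows that
$$g_i=g_i^\circ+\tfrac12\sum_{t<l<i}x_lK_{il}+O(S^2),\qquad K_{il}=(X_iX_l\phi,H\phi)+(X_i\phi,HX_l\phi).$$
Let $\Gamma_{il}=-\mathrm{Tr}(X_iX_l)/N\in[-1,1]$. It depends only on the trained gates $l+1,\dots,i$. For $i\ge t+2\ell$, there are two cases.

- If $i-l\ge\ell$, condition on $\mathcal F_{i-\ell}$. Lemma 3(a) gives $\|K_{il}\|_8=O(N^{-1/2})$.
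- If $i-l<\ell$, then $l>t+\ell$. Condition on $\mathcal F_t$ and on the trained gates after $t+\ell$. Both directions are conjugated by the block $G'_{t+1}\cdots G'_{t+\ell}$. Lemma 3(a) gives $\|K_{il}+E_t\Gamma_{il}\|_8=O(N^{-1/2})$.

Put $\eta'=\eta$ for rule (G) and $\eta'=(1/\eta-E_t/2)^{-1}$ for rule (D). In both cases $|\eta'-\eta|\le\eta^2$, and
$$|x_i+\eta'\hat g_i|\le C\eta^2|\hat g_i|\big(|w_i|+|\xi_i|+|\hat g_i|+S\big).$$
For $t+2\ell\le i\le j$ we conclude that
$$
x_i=-\eta'(g_i^\circ+\xi_{g,i})+\tfrac12\eta'E_t\sum_{i-\ell<l<i}\Gamma_{il}x_l+\delta_i,\qquad\|\delta_i\|_2\le\frac{C\eta^2L}N .\tag{11}
$$

Each coefficient in the sum has modulus at most $\eta$, and there are fewer than $\ell$ of them. Starting from $x_j$, apply (11) recursively $n$ times. The remaining terms involving the $x_l$ total at most $2\eta(\eta\ell)^n\le C\eta^2\ell/N$. Thus
$$x_j=-\eta'\sum_{i=t+2\ell}^{j}\pi_i\,(g_i^\circ+\xi_{g,i})+\delta,\qquad\|\delta\|_2\le\frac{C\eta^2L}N.\tag{12}$$
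Here $\pi_j=1$ and $\sum_{i<j}|\pi_i|\le2\eta\ell$. The $\pi_i$ depend only on $E_t$ and on the trained gates after $t+\ell$.

*Step 3: averaging.* Put $b^\circ=\langle\omega|X_j\phi\rangle$. The two cases above also bound $|\langle\omega|X_jX_l\phi\rangle|$, for $t<l<j$, by $|a_t|$ plus a variable of $L^8$ norm $O(N^{-1/2})$. By (9) and (10), the difference $|D_j-x_jb^\circ/2|$ is at most $C|x_j|S|a_t|$ plus a variable of mean $O(\eta^2LN^{-3/2})$. These errors fit into $R_j$, and so does $\delta b^\circ$.

It remains to multiply the sum in (12) by $b^\circ$ and average given $\mathcal F_t$. The shot terms vanish by Lemma 4. For the other terms, condition also on the trained gates after $t+\ell$, which fixes the $\pi_i$. Lemma 3(b) shows that the conditional mean of $g_i^\circ b^\circ$ is
$$\Gamma_{ji}\,\nu\langle\omega|r_t\rangle+O(N^{-k})=-\Gamma_{ji}\,\nu\gamma_ta_t+O(N^{-k}).$$
Since $\Gamma_{jj}=1$, the total contribution to $\mathbb E[D_j\mid\mathcal F_t]$ is
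$$\tfrac12\eta\nu\gamma_ta_t\big(1+O(\eta\ell)\big)+O(\eta N^{-k}).$$
Both errors fit into $R_j$, because $\eta L\ge1/N$. ∎

**Theorem 2 (Global convergence of the consecutive sweep).** *Let Assumptions 1 and 2 hold, and take $\eta$ as above. Suppose that*
$$d\ge\frac{C\ell Nn^4}{\varepsilon^4},\qquad \frac{C\eta d}\varepsilon\le s\le N^{10}.$$
*Then one sweep over $j=1,\dots,d$, with rule (D) or (G), produces an $\varepsilon$-suboptimal point.*

*Proof.* Under either rule, $\sin x=-\tilde\eta\hat g$ for some $\tilde\eta\in[\eta/2,2\eta]$. Since $|h|\le1$, equation (3) gives, in both the actual and the ideal sweep,
$$E'-E\le-\tilde\eta\hat g(\hat g-\xi_g)+2\eta^2\hat g^2\le\eta\xi_g^2.\tag{13}$$
The expected energy therefore rises by at most $\eta d/s\le\varepsilon/10$ over any part of the sweep.

Let $T=\lceil C_2Nn/(\eta\varepsilon)\rceil$. The hypotheses give $d\ge2T$ and $s\ge N$. By (13) and Lemma 5 with $J=T$, it suffices to find $t\le T$ with $\mathbb E\gamma_t\le\varepsilon/2$ in the ideal sweep.

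Put $P_t=|a_t|^2$ and $\kappa=c_2\varepsilon/(nN)$. Let $\Psi(P)$ be either $\log(P+\kappa)$ or $-\kappa/(P+\kappa)$. As functions of $a\in\mathbb C$, both have gradient at most $2(P+\kappa)^{-1/2}$ and Hessian $O(1/\kappa)$. Expand the increment at step $j$ around $a_t$, where $t=j-L$. The second-order error is $O(|D_j|\sum_{t<i\le j}|D_i|/\kappa)$. Lemma 9 gives
$$
\mathbb E\big[\Psi(P_j)-\Psi(P_{j-1})\big]\ge\eta\nu\,\mathbb E\big[\gamma_tP_t\Psi'(P_t)\big]-\frac{C\eta^2L}{N^2\kappa}.\tag{14}
$$
The steps $j<L$ change $\mathbb E\Psi$ by at most $C\eta L/(N\sqrt\kappa)$ in total. All errors up to time $T$ thus sum to at most
$$\mathcal E=\frac{C\eta^2LT}{N^2\kappa}+\frac{C\eta L}{N\sqrt\kappa}\le\frac{CC_2c_1}{c_2}\,\varepsilon.$$

First take $\Psi=-\kappa/(P+\kappa)$. The main term of (14) is nonnegative, and $P_0$ has density at most $N$ on $[0,1]$. For all $t\le T$, therefore,
$$\mathbb E\frac\kappa{P_t+\kappa}\le N\kappa\log(1+1/\kappa)+\mathcal E\le Cc_2\varepsilon+\mathcal E.$$
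Next take $\Psi=\log(P+\kappa)$, whose range has length $O(n)$. Summing (14) gives
$$\eta\nu\sum_{t=0}^{T-L}\mathbb E\frac{\gamma_tP_t}{P_t+\kappa}\le Cn+\mathcal E.$$
Since $\gamma_t\le2$ and $T\ge2L$, the average of $\mathbb E\gamma_t$ over $0\le t\le T-L$ is at most $C(\varepsilon/C_2+c_2\varepsilon+\mathcal E)$. Choose $C_2$ large, then $c_2$ small, and then $c_1$ small. The average is then at most $\varepsilon/2$. ∎

### D. Comparison with Lower Bounds

For the chain ansatz, the smallest choices allowed by the two theorems are as follows, up to constants.

| Method | Gates | Updates | Total shots |
|---|---|---|---|
| Rule (R), Theorem 1 | $Nn^3/\varepsilon$ | $Nn/\varepsilon$ | $N^2n^3/(\varepsilon^4v^4)$ |
| Rules (D), (G), Theorem 2 | $Nn^6/\varepsilon^4$ | $Nn^6/\varepsilon^4$ | $N^2n^7/\varepsilon^6$ |

The next theorem shows that the powers of $N$ are optimal. Its proof uses standard counting and information arguments. Lower bounds quadratic in the dimension are also known for related eigenvector bandit problems [20].

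**Theorem 3 (Lower bounds).** *Fix any circuit of the form (1) with $d\ge2$.*

*(a) There is an $H$ with $v=1$ for which every optimizer that changes at most $cN/\log d$ parameters has $\mathbb Ef-E_*\ge1/4$. In particular, smaller error for all such $H$ requires $d=\Omega(N/n)$.*

*(b) Suppose that an optimizer learns about $H$ only through shots, and is $1/40$-suboptimal whenever Assumption 1 holds with $v\ge1/100$. Then its shot budget is $\Omega(N^2)$.*

*Proof.* (a) Take $H=U\mathsf Z_1U^\dagger$ with Haar $U$, so that $E_*=-1$. Fix the initialization, and apply Lemma 6 to each set of $T$ coordinates. The probability that changing some $T$ coordinates gives $f<-1/2$ is at most
$$2\binom dT(CT)^Te^{-cN}\le2(C'd)^Te^{-cN}.$$
This is below $1/2$ when $T\le c'N/\log d$. Average over the initialization, and fix a suitable $U$.

(b) Draw a traceless Hermitian $H$ with density proportional to $e^{-32N\,\mathrm{Tr}H^2}$ on the convex set $\|H\|\le1/2$. Without the restriction, its spectrum follows the semicircle law on $[-1/4,1/4]$, and its extreme eigenvalues converge to the endpoints. Hence $E_*\le-1/5$ and $v\ge1/100$ with probability $1-o(1)$. Let a shot return $\pm1$ with probabilities $(1\pm f)/2$.

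Each likelihood is affine in $H$, so every posterior is the Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [21], the variance of a linear functional under such a measure is at most its Gaussian variance. The posterior variance of $f$ at any query is thus $O(1/N)$. Since $|f|\le1/2$, each shot carries $O(1/N)$ nats of conditional mutual information about $H$.

By Markov's inequality, the optimizer achieves $f\le-1/10$ with probability at least $1/2$. An output state independent of $H$ does so with probability at most $Ce^{-cN}$. By data processing, the mutual information between $H$ and the output state is $\Omega(N)$. This requires $\Omega(N^2)$ shots. ∎

## VI. Conclusions

On a sufficiently deep nearest-neighbor circuit, Rotosolve goes from a uniformly random initialization to near the ground energy in a single sweep, using finitely many shots. A fixed visiting order is usually an obstacle to the analysis of coordinate methods. Here it keeps the randomness of the unvisited gates intact. Each update of Theorem 1 also takes its step length from the measured second derivative, so no tuning is needed.

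The circuits are exponentially large in $n$. Theorem 3 shows that this is necessary in the worst case, but it says nothing about an individual local Hamiltonian. The results are asymptotic, and we have not optimized the constants. Two natural cases remain open: undamped Rotosolve on *consecutive* gates of a local circuit, and sweeps that run from the input toward the output. It would also be useful to extend the reduction to circuits with small dynamical Lie algebras, where it could give polynomial-time guarantees.

## References

[1] J. G. Vidal and D. O. Theis, "Calculus on parameterized quantum circuits," arXiv:1812.06323, 2018.

[2] K. M. Nakanishi, K. Fujii, and S. Todo, "Sequential minimal optimization for quantum-classical hybrid algorithms," *Phys. Rev. Research* 2, 043158, 2020.

[3] R. M. Parrish, J. T. Iosue, A. Ozaeta, and P. L. McMahon, "A Jacobi diagonalization and Anderson acceleration algorithm for variational quantum algorithm parameter optimization," arXiv:1904.03206, 2019.

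[4] M. Ostaszewski, E. Grant, and M. Benedetti, "Structure optimization for parameterized quantum circuits," *Quantum* 5, 391, 2021.

[5] S. Pramanik and M. G. Chandra, "One coordinate at a time: Convergence guarantees for Rotosolve in variational quantum algorithms," arXiv:2604.25613, 2026.

[6] Z. Ding, T. Ko, J. Yao, L. Lin, and X. Li, "Random coordinate descent: A simple alternative for optimizing parameterized quantum circuits," *Phys. Rev. Research* 6, 033029, 2024.

[7] E. R. Anschuetz and B. T. Kiani, "Quantum variational algorithms are swamped with traps," *Nat. Commun.* 13, 7760, 2022.

[8] R. Wiersema, C. Zhou, Y. de Sereville, J. F. Carrasquilla, Y. B. Kim, and H. Yuen, "Exploring entanglement and optimization within the Hamiltonian variational ansatz," *PRX Quantum* 1, 020319, 2020.

[9] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, and M. Cerezo, "Theory of overparametrization in quantum neural networks," *Nat. Comput. Sci.* 3, 542–551, 2023.

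[10] X. You, S. Chakrabarti, and X. Wu, "A convergence theory for over-parameterized variational quantum eigensolvers," arXiv:2205.12481, 2022.

[11] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, and C. Arenz, "On the convergence of the variational quantum eigensolver and quantum optimal control," arXiv:2509.05295, 2025.

[12] A. B. Magann, S. E. Economou, and C. Arenz, "Randomized adaptive quantum state preparation," arXiv:2301.04201, 2023.

[13] E. Malvetti, C. Arenz, G. Dirr, and T. Schulte-Herbrüggen, "Randomized gradient descents on Riemannian manifolds: Almost sure convergence to global minima in and beyond quantum optimization," arXiv:2405.12039, 2024.

[14] N. A. McMahon, M. Pervez, and C. Arenz, "Equating quantum imaginary time evolution, Riemannian gradient flows, and stochastic implementations," arXiv:2504.06123, 2025.

[15] R. I. Oliveira, "On the convergence to equilibrium of Kac's random walk on matrices," *Ann. Appl. Probab.* 19, 1200–1231, 2009.

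[16] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," in *Proc. FOCS*, 2017.

[17] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, "Local random quantum circuits are approximate polynomial-designs," *Commun. Math. Phys.* 346, 397–434, 2016.

[18] A. Anshu, I. Arad, and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Phys. Rev. B* 93, 205142, 2016.

[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[20] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang, "Optimal gradient-based algorithms for non-concave bandit optimization," in *Proc. NeurIPS*, 2021.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.* 22, 366–389, 1976.
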